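# A Short Proof for Private Confidence Intervals

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sun, Dong, and Yi showed that the exponential mechanism, the sparse vector technique, and smooth sensitivity all admit differentially private confidence intervals of high utility. We give a short, self-contained proof of their main theorem, which concerns the exponential mechanism. We add exponential noise to every score and report the leftmost and rightmost candidates that pass a noisy threshold just below the maximum. Privacy takes one shift of the noise, and accuracy takes one union bound. The argument removes their Lipschitz and non-triviality assumptions and improves their constant. Separately, we show that a one-line identity replaces the sensitivity lemma behind their original algorithm. We also recover their guarantees for the other two techniques, with better bounds.

## 1 INTRODUCTION

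Suppose an analyst asks a differentially private (DP) system for a median account balance and receives the answer 450. The error may be tiny if many balances are close to 450, and huge if few are. The system cannot simply say which is the case, because that is itself a fact about the private data.

Sun, Dong, and Yi [15] address this with *confidence intervals (CIs)* that are private, contain the true answer with probability $1-\beta$, and are nearly as accurate as a private point estimate. They treat the exponential mechanism (EM) [13], the sparse vector technique (SVT) [8], and smooth sensitivity (SS) [14].

Their main result on EM [15, Theorem 3.4] concerns a unimodal utility function $u$ on $\{0,\dots,N\}$ with sensitivity $\Delta$. It assumes that $u$ is $l$-Lipschitz, that $u$ falls far enough on both sides of its peak (non-triviality), and that $\varepsilon<\frac92\log\frac{2N}{\beta}$. Their $\varepsilon$-DP algorithm EMCI then returns, with probability at least $1-\beta$, an interval that contains the maximizer and whose points all have utility within

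$$\frac{17\Delta}{\varepsilon}\log\frac{2N}{\beta}+2l \tag{1}$$

of the maximum.

The proof constructs two piecewise utility functions that peak on either side of the maximizer. It bounds their sensitivity by a lemma whose proof is deferred to a full version, and locates their peaks by a discrete intermediate value argument. It then applies the guarantees of EM to each function and translates the results back to $u$.

### 1.1 Our Contributions

The endpoints do not have to maximize anything. It is enough to find a random set of good candidates that contains the maximizer, and to report its two extremes. The set is not private, but its extremes are. This avoids all the steps listed above. Our results are as follows.

1. **The main theorem.** Lemma 2.1 and Theorem 3.1 form the entire proof and invoke no earlier privacy or utility result. Of the assumptions above, only unimodality and bounded sensitivity remain.
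2. **The original algorithm.** Theorem 3.4 of [15] is phrased in terms of EMCI, so we also prove it for that algorithm (Theorem 3.2). This proof is independent of the first.
3. **SVT and SS.** We obtain the guarantees of [15, Theorems 4.3 and 5.4] with mechanisms of our own. The SVT proof reuses Lemma 2.1. The SS proof needs neither a private estimate of the sensitivity nor the privacy theorem of [14].

**Table 1: Comparison of the guarantees.**

| Technique | Measure | Sun, Dong, and Yi [15] | This paper |
|---|---|---|---|
| EM | Utility loss | $\frac{17\Delta}{\varepsilon}\log\frac{2N}{\beta}+2l$ | $\frac{12\Delta}{\varepsilon}\log\frac{N+1}{\beta}$ |
| SVT | Slack at index $i$ | $\frac8\varepsilon\log\frac{\pi^2i^2}{3\beta}+\frac4\varepsilon\log\frac2\beta$ | $\frac3\varepsilon\log\frac{\pi^2i^2}{3\beta}+\frac3\varepsilon\log\frac2\beta$ |
| SS | Exponent of $1/\beta$ in the length | $\frac{3\gamma-1}{\gamma^2-1}$ (stated), $\frac{2\gamma}{\gamma^2-1}$ (in the proof) | $\frac2\gamma$ |

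### 1.2 Other Related Work

Drechsler et al. [5] used one EM call per endpoint to build CIs for a population median. Humphries et al. [10] recently gave a median interval centered at a private point estimate. Their method is specific to the median and keeps the Lipschitz assumption. We know of no other proof of the general theorem of [15]. We have not seen the deferred proof of its sensitivity lemma.

Our tools have known sources. Lemma 2.1 adapts the standard shifting proof for SVT [9], with one threshold shared by several positive answers as in Lyu et al. [11]. Exponential noise was used in SVT by Ding et al. [4] and Durfee [6]. Durfee [7] also runs SVT on a signed inverse sensitivity score, in place of EM, for point estimation. Testing candidates against the maximum score appears in the large margin mechanism [2] and in permute-and-flip [12]. What we add is the observation that the extremes of the accepted set solve the general CI problem.

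The identity in Section 3.2 is close in spirit to the reduction of Cohen et al. [3] from quasi-concave optimization to the interior point problem. In Section 5, passing noise through $\sinh$ is an idea of Bun and Steinke [1], who apply it to Gaussian noise. Treating translation and dilation separately follows Nissim et al. [14].

## 2 PRELIMINARIES

### 2.1 Notation

Let $\mathcal D$ be the set of database instances, with a symmetric neighbor relation $D\sim D'$. We write $[N]=\{0,\dots,N\}$, where $N\ge1$. Throughout, $\varepsilon>0$, $0<\beta<1$, and logarithms are natural.

A variable $Z\sim\mathrm{Exp}(b)$ is non-negative, with $\Pr[Z\ge c]=e^{-c/b}$ for $c\ge0$. It is *memoryless*: conditioned on $Z\ge c$, it is distributed as $Z+c$. A variable $X\sim\mathrm{Lap}(b)$ has density $e^{-|x|/b}/(2b)$, so $\Pr[|X|>c]=e^{-c/b}$.

### 2.2 Differential Privacy

A mechanism $\mathcal M$ is *$\varepsilon$-DP* if $\Pr[\mathcal M(D)=o]\le e^{\varepsilon}\Pr[\mathcal M(D')=o]$ for all $D\sim D'$ and all outputs $o$. For continuous outputs, densities replace probabilities. A function $f:\mathcal D\to\mathbb R$ has *sensitivity* at most $\Delta$ if $|f(D)-f(D')|\le\Delta$ whenever $D\sim D'$.

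Let $I$ be a set of non-negative integers. Let scores $f_i$ ($i\in I$) and a threshold $t$ all have sensitivity at most $\Delta$, where $\Delta>0$. Draw $Z$ and $Z_i$ ($i\in I$) independently from $\mathrm{Exp}(b)$, and call $i$ *accepted* if

$$f_i(D)+Z_i\ \ge\ t(D)+Z. \tag{2}$$

**Lemma 2.1.** *The following mechanisms, which return a special symbol if nothing is accepted, are $\varepsilon$-DP.*

*(a) For finite $I$ and $b=6\Delta/\varepsilon$, return the smallest and the largest accepted index.*

*(b) For constant $t$ and $b=3\Delta/\varepsilon$, return the smallest accepted index.*

*Proof.* Fix $D\sim D'$ and an output $o$, and let $W$ be the set of indices appearing in $o$. Define the shifts

$$c=\Delta+t(D)-t(D'),\qquad c_i=\Delta+f_i(D)-f_i(D')\quad(i\in W),$$

all of which lie in $[0,2\Delta]$.

Take any noise values that produce $o$ on $D$. Replace $D$ by $D'$, add $c$ to $Z$, and add $c_i$ to $Z_i$ for $i\in W$. The right side of (2) rises by exactly $\Delta$. The left side rises by exactly $\Delta$ for $i\in W$, and by at most $\Delta$ otherwise. So the indices in $W$ stay accepted, rejected indices stay rejected, and the output is still $o$.

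By memorylessness, the shifted noise is distributed as the original noise conditioned on $E=\{Z\ge c\text{ and }Z_i\ge c_i\text{ for all }i\in W\}$. Hence

$$\Pr[\mathcal M(D')=o]\ \ge\ \Pr[E]\cdot\Pr[\mathcal M(D')=o\mid E]\ \ge\ e^{-(c+\sum_{i\in W}c_i)/b}\,\Pr[\mathcal M(D)=o].$$

In (a), $|W|\le2$, so the shifts total at most $6\Delta$. In (b), $|W|\le1$ and $c=\Delta$, so they total at most $3\Delta$. □

## 3 EXPONENTIAL MECHANISM

Let $u:\mathcal D\times[N]\to\mathbb R$ be a utility function such that each $u(\cdot,y)$ has sensitivity at most $\Delta$. Let $y^*=y^*(D)$ be a maximizer of $u(D,\cdot)$, and put $u_{\max}(D)=u(D,y^*)$. We call $u$ *unimodal* if, for every $D$, the function $u(D,\cdot)$ is non-decreasing up to $y^*$ and non-increasing from $y^*$ on.

### 3.1 Private CI for General EM

Exponential noise can only raise a score. The maximizer is therefore accepted whenever the noisy threshold is at most $u_{\max}(D)$. We start the threshold low enough for this to be likely.

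> **Algorithm 1: HullCI.** **Input:** $\varepsilon,\beta,u,D$.
>
> 1. Set $b=6\Delta/\varepsilon$ and $\tau=b\log\frac{N+1}{\beta}$.
> 2. Draw $Z,Z_0,\dots,Z_N$ independently from $\mathrm{Exp}(b)$.
> 3. Let $A=\{y\in[N]: u(D,y)+Z_y\ge u_{\max}(D)-\tau+Z\}$.
> 4. Return $[L,R]=[\min A,\max A]$, or the empty interval if $A=\emptyset$.

**Theorem 3.1.** *HullCI is $\varepsilon$-DP. If $u$ is unimodal, then for every $D$, with probability at least $1-\beta$, we have $y^*\in[L,R]$ and*

$$u(D,y)\ \ge\ u_{\max}(D)-\frac{12\Delta}{\varepsilon}\log\frac{N+1}{\beta}\qquad\text{for all }y\in[L,R].$$

*Proof.* If every score changes by at most $\Delta$, so does their maximum. Privacy is thus Lemma 2.1(a) with $f_y=u(\cdot,y)$ and $t=u_{\max}-\tau$.

Each of the $N+1$ variables $Z$ and $Z_y$ ($y\ne y^*$) exceeds $\tau$ with probability $\beta/(N+1)$. So with probability at least $1-\beta$ none does, and we assume this.

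For correctness, $Z\le\tau$ and $Z_{y^*}\ge0$ give $y^*\in A$.

For utility, every other $y\in A$ satisfies

$$u(D,y)\ \ge\ u_{\max}(D)-\tau+Z-Z_y\ \ge\ u_{\max}(D)-2\tau.$$

So both $L$ and $R$ have utility at least $u_{\max}(D)-2\tau$. By unimodality, so does every point between them. □

*Remark.* Since $N+1\le2N$, this loss is smaller than (1) for all values of the parameters.

### 3.2 Private CI by the Original Algorithm

We now turn to EMCI itself. Put $s=\frac{9\Delta}{\varepsilon}\log\frac{2N}{\beta}$ and $d(y)=u_{\max}(D)-u(D,y)$. In [15], a unimodal $u$ is *well-behaved* if, for every $D$, consecutive values of $u(D,\cdot)$ differ by at most $l$, and $d$ exceeds $s$ somewhere on each side of $y^*$. EMCI uses the scores

$$u_L(y)=\begin{cases}-|s+l-d(y)|,&y\le y^*,\\ -(s+l+d(y)),&y>y^*,\end{cases}\qquad u_R(y)=\begin{cases}-(s+l+d(y)),&y\le y^*,\\ -|s+l-d(y)|,&y>y^*.\end{cases}$$

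It draws $L$ and $R$ independently by EM with budget $\varepsilon/2$ and sensitivity bound $2\Delta$. That is, it samples with weights $e^{\lambda u_L(y)}$ and $e^{\lambda u_R(y)}$, where $\lambda=\varepsilon/(8\Delta)$.

The apparent difficulty is that the breakpoint $y^*$ may move far between neighboring instances. We remove it by writing both scores without $y^*$.

**Theorem 3.2** ([15, Theorem 3.4], here for every $\varepsilon>0$). *For well-behaved $u$, EMCI is $\varepsilon$-DP. For every $D$, with probability at least $1-\beta$, we have $y^*\in[L,R]$, and $d(y)$ is at most (1) for all $y\in[L,R]$.*

*Proof.* Define

$$g(y)=\max_{z\le y}u(D,z)-\max_{z\ge y}u(D,z).$$

By unimodality, $g=-d$ up to $y^*$ and $g=d$ from $y^*$ on. Therefore

$$u_L=-|g+s+l|,\qquad u_R=-|g-s-l|. \tag{3}$$

For privacy, each maximum in $g$ has sensitivity at most $\Delta$, so by (3) both scores have sensitivity at most $2\Delta$. Between neighbors, each weight and each normalizing sum changes by a factor of at most $e^{\varepsilon/4}$. The probability of a pair $(L,R)$ thus changes by a factor of at most $e^\varepsilon$.

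For correctness and utility, the last $y<y^*$ with $d(y)>s$ has $d(y)\le s+l$, and hence $u_L(y)\ge-l$. By comparison with its weight, each of the at most $N$ points with $u_L<-l-8s/9$ is drawn with probability at most $e^{-8\lambda s/9}=\beta/(2N)$. So by (3), with probability at least $1-\beta/2$,

$$-\tfrac{17}{9}s-2l\ \le\ g(L)\ \le\ -\tfrac19s.$$

The upper bound forces $L<y^*$. The lower bound then says that $d(L)$ is at most (1). The argument for $R$ is symmetric, and a union bound and unimodality complete the proof. □

### 3.3 Private CI for Median

Let $D$ consist of $x_1\le\dots\le x_n$ in $[N]$, let $k=\lceil n/2\rceil$, and take

$$u(D,y)=-\max\bigl\{0,\ k-|\{j:x_j\le y\}|,\ |\{j:x_j<y\}|-k+1\bigr\}.$$

This is minus the rank error of $y$. It has sensitivity 1 and is unimodal with its peak at $x_k$. Theorem 3.1 gives a CI for the median whose points all have rank error at most $\frac{12}{\varepsilon}\log\frac{N+1}{\beta}$. Repeated values need no special treatment, whereas [15] enlarges the domain by a factor of $n$ to obtain $l=1$.

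The $O(n)$ running time of [15] on sorted input is also retained, with unit-cost arithmetic. Given $Z$, candidates are accepted independently, with a probability that is constant on each of at most $2n+1$ segments. One geometric draw per segment, scanning from the left, finds $L$. The candidates above $L$ are still unexamined, so the same scan over them from the right finds $R$. If that scan accepts nothing, then $R=L$.

## 4 SPARSE VECTOR TECHNIQUE

Let $Q_1,Q_2,\dots$ have sensitivity at most 1, and let $T$ be a public threshold. The target is the first index $i^*$ with $Q_{i^*}(D)\ge T$, which is assumed to exist.

### 4.1 Private CI for SVT

As in [15], we bias the comparisons so that a scan stops early or late. Set

$$b=\frac3\varepsilon,\qquad \tau_0=b\log\frac2\beta,\qquad \tau_i=b\log\frac{\pi^2i^2}{3\beta},\qquad \eta_i=\tau_0+\tau_i\quad(i\ge1).$$

Use test (2) with $t=T$. Let $i_L$ be the first accepted index when $f_i=Q_i+\tau_0$, and let $i_R$ be the first when $f_i=Q_i-\tau_i$. A scan that never accepts has value $\infty$. This can also happen to the upper-endpoint algorithm of [15].

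**Theorem 4.1.** *Each of $i_L$ and $i_R$ is $\varepsilon$-DP. For every $D$, each of the following holds with probability at least $1-\beta$.*

*(a) $Q_i(D)<T$ for all $i<i_L$, so $i_L\le i^*$. Moreover, $Q_{i_L}(D)\ge T-\eta_{i_L}$.*

*(b) $Q_i(D)<T+\eta_i$ for all $i<i_R$. Moreover, $Q_{i_R}(D)\ge T$ if $i_R$ is finite, so $i_R\ge i^*$.*

*Proof.* Privacy is Lemma 2.1(b).

We have $Z\le\tau_0$ and $Z_i\le\tau_i$ for all $i$, except with probability at most $\frac\beta2+\sum_{i\ge1}\frac{3\beta}{\pi^2i^2}=\beta$. On this event, $-\tau_0\le Z_i-Z\le\tau_i$. The first scan then compares $T$ with a number in $[Q_i(D),\,Q_i(D)+\eta_i]$. The second compares $T$ with a number in $[Q_i(D)-\eta_i,\,Q_i(D)]$. In each scan this number is below $T$ before the stopping index and at least $T$ at that index, which gives all four inequalities. □

*Remark.* Since $\eta_i$ is increasing and smaller than the slack of [15] shown in Table 1, this implies the guarantees of [15, Theorem 4.3]. Two independent scans, each with parameters $\varepsilon/2$ and $\beta/2$, give a two-sided CI.

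## 5 SMOOTH SENSITIVITY

Fix a query $Q:\mathcal D\to\mathbb R$ and $\gamma>0$. Set $\alpha=\frac{\varepsilon}{4(1+\gamma)}$, as in [15, Algorithm 7]. Let $S\ge0$ be an $\alpha$-smooth upper bound on the local sensitivity [14], meaning that for all $D\sim D'$,

$$|Q(D)-Q(D')|\le S(D)\qquad\text{and}\qquad S(D)\le e^{\alpha}S(D'). \tag{4}$$

### 5.1 Private CI for SS

We release each endpoint directly, using noise that points outward with high probability.

> **Algorithm 2: SinhCI.** **Input:** $\varepsilon,\beta,\gamma,Q,S,D$.
>
> 1. Set $q=Q(D)$, $\sigma=S(D)/\alpha$, and $\tau=\frac1\gamma\log\frac2\beta$.
> 2. Draw $X_L,X_R$ independently from $\mathrm{Lap}(1/\gamma)$.
> 3. Return $L=q-\sigma\sinh(\tau+X_L)$ and $R=q+\sigma\sinh(\tau+X_R)$.

**Theorem 5.1.** *SinhCI is $\varepsilon$-DP. For every $D$, with probability at least $1-\beta$, we have $Q(D)\in[L,R]$ and*

$$R-L\ \le\ \frac{4(1+\gamma)S(D)}{\varepsilon}\Bigl(\frac2\beta\Bigr)^{2/\gamma}.$$

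*Proof.* If $S(D)=0$, then by (4) the output is $[q,q]$ on $D$ and on all its neighbors. So assume $\sigma>0$.

For privacy, the density of $R$ at a fixed point $y$ is

$$p=\frac{\gamma}{2r}\,e^{-\gamma|w-\tau|},\qquad\text{where}\quad w=\operatorname{arsinh}\frac{y-q}{\sigma},\quad r=\sqrt{\sigma^2+(y-q)^2}.$$

The derivatives of $w$ and $\log r$ with respect to $q$ are $-1/r$ and $-(y-q)/r^2$, both at most $1/\sigma$ in absolute value. Their derivatives with respect to $\log\sigma$ are $-(y-q)/r$ and $\sigma^2/r^2$, both at most 1 in absolute value.

By (4), we can pass to a neighbor by first moving $q$ by at most $\alpha\sigma$, and then moving $\log\sigma$ by at most $\alpha$. Each of $w$ and $\log r$ changes by at most $2\alpha$ in total. So $\log p$ changes by at most $2\alpha(\gamma+1)=\varepsilon/2$. The same holds for $L$ by reflection, and the two densities multiply.

For correctness and utility, $|X_L|,|X_R|\le\tau$ with probability at least $1-2e^{-\gamma\tau}=1-\beta$. Both arguments of $\sinh$ then lie in $[0,2\tau]$. Hence $L\le q\le R$ and $R-L\le2\sigma\sinh(2\tau)\le\sigma e^{2\tau}$, which is the stated bound. □

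*Remark.* For constant $\gamma>3$ we have $\frac2\gamma<\frac{2\gamma}{\gamma^2-1}<\frac{3\gamma-1}{\gamma^2-1}$. So Theorem 5.1 implies both the length stated in [15, Theorem 5.4] and the sharper length derived in its proof.

## 6 CONCLUSION AND FUTURE WORK

A private CI for the maximizer of a unimodal utility function can be read off the two extremes of a noisy superlevel set. Its analysis needs only a shift of the noise and a union bound. Our comparisons with [15] concern proved bounds, and the widths obtained on real data remain to be measured. It would also be interesting to see whether a few extreme accepted points give useful confidence sets in higher dimensions.
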